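# Learning Kolmogorov-Easy Circuit Expressions Via Queries Is Equivalent to Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circuit expressions of logarithmic time-bounded Kolmogorov complexity can be PAC-learned by trying all descriptions. We determine what happens above the logarithm, for learners that have random examples and membership queries and must output a short hypothesis. For $\gamma<1/2$ and every reasonable bound $f=O(n^\gamma)$, complexity $O(f)$ is learnable with hypotheses of $O(n^\gamma)$ bits if and only if satisfiability of circuits with $O(f)$ inputs is in BPP. Under the randomized exponential time hypothesis no bound $\omega(\log n)$ is learnable, even with hypotheses of $n/\log^4 n$ bits. For complexity $k=n^\kappa\le n$, learning with $(kn)^{1-\varepsilon}$ bits is NP-hard, while $O(kn)$ bits suffice to memorize an adequate sample. In particular, linear-size formulas cannot be learned with membership queries by circuits of size $n^{2-\varepsilon}$ unless NP = RP.

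## 1. Introduction

This paper studies how far simplicity helps a learner that may ask questions. Concepts are sets of binary words of length $n$. A concept is $k$-easy if a circuit expression for it can be printed in polynomial time from a description of $k$ bits.

Balcázar, Buhrman, and Hermo [5] showed that $O(\log n)$-easy concepts are PAC-learnable, and exactly learnable from membership queries with an NP oracle; the role of that oracle was examined further in [4]. Their algorithms return the short description itself. They asked whether the logarithmic bound can be relaxed, and extended some structural characterizations, but not the algorithms, to polylogarithmic bounds. Behind the question lies the program of Watanabe and Gavaldà [24], which is to identify the computing power that each learning task requires.

Above the logarithm, exact learning from membership queries alone fails trivially, since there are superpolynomially many easy singletons. If random examples are added, $O(k)$ of them determine the target approximately, and the remaining question is computational. We work in this model. It covers exact learners that use membership queries and equivalence queries with short hypotheses.

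First, we characterize the computing power needed. Learning $O(f)$-easy concepts is equivalent to deciding satisfiability of circuits with $O(f)$ inputs (Theorem 14). This holds even if the learner only has to beat random guessing by a constant and may use $n^{0.49}$ bits to describe a concept of complexity $\log^2 n$. For the polylogarithmic classes of [5], the required power is exactly that of the corresponding class of bounded nondeterminism.

Second, the logarithmic bound of [5] is the true threshold. Under the randomized exponential time hypothesis, no bound $\omega(\log n)$ is learnable, even with hypotheses almost as long as an example (Theorem 12).

Third, for polynomial $k\le n$, an efficient learner can do essentially no better than memorize its sample, whatever queries it asks (Theorem 9 and Corollary 10).

Pseudorandom functions make circuits unlearnable with any hypotheses [13], but their existence is an average-case assumption. Proving the same conclusion from NP ≠ RP by standard reductions would have major consequences in complexity theory or cryptography [3]. For short programs as hypotheses, Ko [19] asked for an NP-hardness proof. Hirahara [16] gave one, with a factor $n^{1/(\log\log n)^{O(1)}}$ between the sizes of target and hypothesis. Hirahara and Nanashima [17] obtained nearly sharp factors for agnostic learning, measured by the advice needed to sample the examples. These are the closest results to ours, and they do not allow membership queries. With queries, NP-hardness has been shown for restricted hypotheses, such as DNF formulas [11] and decision trees [20].

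Queries are an obstacle because a reduction from satisfiability does not know its own target: the target depends on a satisfying input. Angluin and Kharitonov [2] neutralize queries with digital signatures, which we cannot assume to exist. Instead, each of our examples carries a masked algebraic proof that it is well formed. The target checks the proof at one secret point, as in the information checking of Rabin and Ben-Or [21]. On well-formed words the answer does not depend on the satisfying input, and other words are almost surely rejected. The main work is to ensure that these proofs do not reveal the label to a short hypothesis.

Several ingredients are borrowed. Rank gaps for linearized quadratic equations are studied by Guruswami, Ren, and Tang [14], and Hair and Sahai [15] combine such gaps with bilinear masks to obtain witness encryption in generic groups. Our estimate for the masks is a form of Lindsey's lemma [9]. Hiding the values of a polynomial by padding it is a standard device in zero-knowledge proofs (see, e.g., [6]), and our use of $p^2+p$ is dual to the conjugacy constraints of BCH codes. The PCP theorem is not used.

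Our lower bounds concern distribution-free learning, and say nothing about hypotheses of unrestricted polynomial length. For small $f$ and hypothesis lengths between $\sqrt n$ and $n/\log^4n$, we prove hardness but not an equivalence.

## 2. Preliminaries

### Complexity Theory

Logarithms are binary. Circuits and formulas may use all gates of fan-in two, and their size counts inputs and gates. Circuit expressions are regular expressions whose atoms may be circuits. They can be evaluated in polynomial time [24].

We write $\mathrm{SAT}[f]$ for the set of satisfiable circuits that have at most $f(m)$ inputs, where $m$ is their size. The class $\beta_i\mathrm P$ consists of the sets accepted in polynomial time with $O(\log^i n)$ nondeterministic bits [10].

By the sparsification lemma [18], the randomized exponential time hypothesis (rETH) implies that, for some $\gamma>0$, satisfiability of circuits of size $m$ has no bounded-error algorithm running in time $O(2^{\gamma m})$. We also need the following.

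**Theorem 1.** [22, 12, 8] *Fix constants $0<a\le 1$ and $0<b<a^2$. Suppose that a polynomial-time map sends each circuit $\varphi$ to two sampling circuits whose distributions have statistical distance at least $a$ if $\varphi$ is satisfiable, and at most $b$ otherwise. Then $\mathrm{NP}\subseteq\mathrm{SZK}$ and the polynomial-time hierarchy collapses.*

The field $\mathbb F_{2^m}$ can be constructed in time polynomial in $m$ [23]. We denote by $\mathrm{Tr}$ the trace of a finite field down to $\mathbb F_2$. Linearity always refers to $\mathbb F_2$.

### Learning with Queries

We identify a concept with its characteristic function $c:\{0,1\}^n\to\{0,1\}$. A *learner* is a probabilistic polynomial-time algorithm with input $1^n$. It receives examples $(w,c(w))$, with $w$ drawn from an unknown distribution $D$, and it may ask for $c(w)$ on words of its choice.

The output $o$ of the learner denotes the hypothesis $H(o,\cdot)$, where $H$ is a total boolean function called the *interpreter*. The *advantage* of a hypothesis $h$ is
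$$\mathbb E_{w\sim D}(-1)^{h(w)+c(w)}.$$

A class is *weakly learnable with $\ell(n)$ bits* if there are a learner whose outputs have length at most $\ell(n)$, a polynomial-time interpreter, and a constant $\delta>0$ such that the expected advantage is at least $\delta$ for all large $n$, all $c$ in the class, and all $D$. If the interpreter may be arbitrary, we call the class *weakly compressible to $\ell(n)$ bits*. Membership queries are allowed in both notions.

A PAC learner with outputs of $\ell$ bits is a weak learner. By the transformation in [1], so is an exact learner with membership and equivalence queries whose hypotheses all have at most $\ell$ bits.

**Proposition 2.** *Let $k(n)\ge1$ be polynomially bounded and computable in time polynomial in $n$. A class with at most $2^{k(n)}$ concepts at length $n$ is weakly compressible to $O(nk(n))$ bits.*

*Proof.* The learner outputs $O(k)$ examples, and the interpreter selects the first concept of the class consistent with them. By Occam's razor [7], its error is at most $1/10$ with probability at least $9/10$. □

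## 3. Easy concepts that hide a satisfying input

Fix a universal machine $U$ and a constant $a_U$. All the printing procedures below run within one fixed polynomial in $n$, and $a_U$ may be any constant large enough to accommodate them.

**Definition 3.** A concept on $\{0,1\}^n$ is *$k$-easy* if $U$, given $1^n$ and some description of at most $k$ bits, prints a circuit expression for it within $n^{a_U}$ steps.

Our concepts will be built from the following objects.

**Definition 4.** A *scheme* consists of finite vector spaces $S,P,X$ over $\mathbb F_2$, a bilinear map $B:S\times P\to X$, a subspace $V\subseteq X$, and a linear map $\beta:V\to\mathbb F_2$.

- The *$B$-rank* of a linear map $\Lambda:X\to\mathbb F_2^j$ is the codimension in $S$ of $\{s:\Lambda(B(s,r))=0\text{ for all }r\in P\}$. The *cost* of $\Lambda$ is $j$ plus its $B$-rank.
- A *decoder* is a linear map $\lambda:X\to\mathbb F_2$ that extends $\beta$. The scheme is *$t$-hard* if every decoder has $B$-rank at least $t$.
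- A *test* with error $\eta$ is a random linear map $T$ on $X$ that always vanishes on $V$ and satisfies $\Pr[T(x)=0]\le\eta$ for each $x\notin V$.

Schemes and linear maps are given explicitly, by matrices.

**Theorem 5.** *Let $\varphi$ be a circuit of size $m$, let $\rho\geq1$ be an integer with $4\rho^2<2^m$, and put $F=\mathbb F_{2^m}$. There is a scheme with $\dim S=(\rho+1)m$ and $\dim P+\dim X=O(\rho m^3)$ such that:*

*i/ Each satisfying input of $\varphi$ yields a decoder of $B$-rank at most $m$.*

*ii/ Each nonzero $\alpha\in F$ yields a linear map $T_\alpha:X\to F$ of $B$-rank at most $2m$ that vanishes on $V$. If $x\notin V$, then $T_\alpha(x)=0$ for only $O(\rho m^2)$ values of $\alpha$.*

*iii/ If $\varphi$ is unsatisfiable, the scheme is $(\rho+1)m$-hard.*

*The values of $B$ span $X$, and all the constructions take time polynomial in $m$ and $\rho$.*

We defer this construction to the appendix, and explain now how a scheme defines a teacher.

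Let $R$ be a power of two. A *secret* $\sigma$ consists of $R$ independent uniform pairs $(s_i,u_i)\in S\times X$. Words are triples $(i,r,y)\in\{1,\dots,R\}\times P\times X$, padded to length $n$ with bits that all our concepts ignore. The *content* of such a word is
$$x=y+u_i+B(s_i,r).$$
The distribution $D_\sigma$ chooses $i$, $r$, and a content $x\in V$ uniformly and independently, and pads with zeros. The concept $c_\sigma$ accepts a word if its content satisfies $x\in V$ and $\beta(x)=1$.

Linear algebra suffices to sample $D_\sigma$ and evaluate $c_\sigma$, but $c_\sigma$ need not be easy. Given a test $T$ and a decoder $\lambda$, let $c_{\sigma,T,\lambda}$ accept a word if $T(x)=0$ and $\lambda(x)=1$. This concept always agrees with $c_\sigma$ on the support of $D_\sigma$. On any other fixed word, the two differ with probability at most the error of $T$.

**Lemma 6.** *If $\Lambda=(T,\lambda)$ has cost $d$, then $c_{\sigma,T,\lambda}$ has a formula of size $O(d^2(\dim P+\dim X+R))$. The formula can be printed in polynomial time from the scheme, $\Lambda$, and $dR$ further bits.*

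*Proof.* Let $b$ be the $B$-rank of $\Lambda$. Gaussian elimination gives functionals $\pi_1,\dots,\pi_b$ on $S$ and linear maps $L_1,\dots,L_b$ on $P$ such that $\Lambda(B(s,r))=\sum_j\pi_j(s)L_j(r)$. Hence
$$\Lambda(x)=\Lambda(y)+\Lambda(u_i)+\sum_{j=1}^b\pi_j(s_i)L_j(r).$$
The further bits are the values $\Lambda(u_i)$ and $\pi_j(s_i)$, which take $d$ bits for each $i$. A parity has a formula of linear size, and any boolean function of $i$ has one of size $O(R)$. Each of the at most $d$ bits of $\Lambda(x)$ combines $O(d)$ such formulas. □

The next lemma allows a reduction to answer queries according to $c_\sigma$.

**Lemma 7.** *Suppose that a learner asks at most $Q$ queries and has expected advantage at least $\delta$ on a class $\mathcal C$. Let $c$ be any concept and $D$ a distribution. Let $c'$ be a random member of $\mathcal C$ that always agrees with $c$ on the support of $D$, and satisfies $\Pr[c'(w)\ne c(w)]\le\eta$ for each $w$. Then the learner has expected advantage at least $\delta-2Q\eta$ on $c$ and $D$.*

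*Proof.* Run the learner on $c$ and on $c'$ with the same coins and examples. The queries of the first run do not depend on $c'$. With probability at least $1-Q\eta$, the two concepts agree on all of them, and then the runs coincide. Advantages lie in $[-1,1]$, and are the same for $c$ and $c'$. □

A hard scheme, on the other hand, defeats every small family of hypotheses.

**Lemma 8.** *Let the scheme be $t$-hard, with $t>0$, and let $\mathcal H$ be a family of boolean functions that does not depend on $\sigma$. Write $\mathrm{adv}_\sigma(h)$ for the advantage of $h$ on $c_\sigma$ and $D_\sigma$. Then*
$$\mathbb E_\sigma\max_{h\in\mathcal H}\mathrm{adv}_\sigma(h)\le\frac{2\log|\mathcal H|}{tR}+\frac4t .$$

*Proof.* Fix $h$. Its advantage is the average of $R$ independent variables $a_i\in[-1,1]$, where $a_i$ is the advantage conditioned on index $i$. We first show that $\mathbb E\,a_i^2\le2^{-t}$.

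Expand $y\mapsto(-1)^{h(i,r,y)}$ as $\sum_\lambda\hat h_r(\lambda)(-1)^{\lambda(y)}$, where $\lambda$ ranges over the linear functionals on $X$. The mean of $(-1)^{\lambda(x)+\beta(x)}$ over $x\in V$ is 1 if $\lambda$ is a decoder, and 0 otherwise. Thus
$$a_i=\sum_{\lambda\text{ decoder}}(-1)^{\lambda(u_i)}\;\mathbb E_r\big[\hat h_r(\lambda)(-1)^{\lambda(B(s_i,r))}\big].$$
Squaring, and averaging first over $u_i$ and then over $s_i$, gives
$$\mathbb E\,a_i^2=\sum_{\lambda\text{ decoder}}\mathbb E_{r,r'}\Big[\hat h_r(\lambda)\,\hat h_{r'}(\lambda)\,\mathbf 1\big[\lambda(B(\cdot,r+r'))=0\big]\Big].$$
The left and right kernels of a bilinear form have the same codimension. So, for fixed $r$, the indicator is 1 for at most a fraction $2^{-t}$ of the $r'$. Using $\hat h_r\hat h_{r'}\le(\hat h_r^2+\hat h_{r'}^2)/2$ and Parseval's identity,
$$\mathbb E\,a_i^2\le2^{-t}\,\mathbb E_r\sum_\lambda\hat h_r(\lambda)^2=2^{-t}.$$

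It follows that $\Pr[a_i>2/t]\le t^22^{-t}/4$, and so
$$\mathbb E\,2^{ta_i/2}\le2+t^22^{-t/2}/4\le4.$$
By independence, $\mathbb E\,2^{tR\,\mathrm{adv}_\sigma(h)/2}\le4^R$. Let $M$ be the maximum advantage over $\mathcal H$. Jensen's inequality gives
$$2^{tR\,\mathbb E[M]/2}\le\mathbb E\,2^{tRM/2}\le|\mathcal H|\,4^R,$$
and taking logarithms finishes the proof. □

All our reductions use the same experiment, which we call a *trial*. Draw $\sigma$, and run the learner on $c_\sigma$ and $D_\sigma$, enforcing its bounds on time and output length. Let $o$ be its output. Draw a fresh word $w$ from $D_\sigma$ and return $(-1)^{H(o,w)+c_\sigma(w)}$.

A trial does not need a satisfying input. If the scheme is $t$-hard and the learner outputs at most $\ell$ bits, then by Lemma 8 the mean of a trial is at most
$$\frac{2(\ell+1)}{tR}+\frac4t,\tag{1}$$
whatever the interpreter is.

## 4. Learnability from examples and membership queries

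We begin with polynomial complexity bounds, where the description of the target has room for $\varphi$.

**Theorem 9.** *Let $0<\kappa\le1$ and $0<\varepsilon<1$ be rational. Let $\mathcal C_\kappa$ be the class of $n^\kappa$-easy concepts that have formulas of size at most $n$.*

*i/ $\mathcal C_\kappa$ is weakly learnable with $n^{1+\kappa-\varepsilon}$ bits if and only if $\mathrm{NP}=\mathrm{RP}$.*

*ii/ If $\mathcal C_\kappa$ is weakly compressible to $n^{1+\kappa-\varepsilon}$ bits, the polynomial-time hierarchy collapses.*

*Proof.* If NP = RP, a description of at most $n^\kappa$ bits consistent with a sample can be found in randomized polynomial time, and Occam's razor applies.

Conversely, take a learner with advantage $\delta$ and output length $\ell\le n^{1+\kappa-\varepsilon}$. Given a circuit $\varphi$ of sufficiently large size $m$, put
$$n=m^{\lceil9/\min(\kappa,\varepsilon)\rceil},\qquad\rho=\lfloor n/m^6\rfloor,$$
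and let $R$ be the largest power of two not exceeding $n^\kappa/m^3$. Use the scheme of Theorem 5. Its words fit in $n$ bits.

Suppose that $\varphi$ is satisfiable. Let $\lambda$ be the decoder given by a satisfying input, and let $T=T_\alpha$ for a uniform nonzero $\alpha$. The pair $(T,\lambda)$ has cost $O(m)$. By Lemma 6, $c_{\sigma,T,\lambda}$ has a formula of size $O(m^5\rho+m^2R)\le n$. It is printed from $\varphi$, the satisfying input, $\alpha$, the numerical parameters, and $O(mR)$ further bits, which together take at most $n^\kappa$ bits. Hence $c_{\sigma,T,\lambda}\in\mathcal C_\kappa$.

The test has error $O(\rho m^2/2^m)$, and the number of queries is polynomial in $m$. By Lemma 7, applied to each $\sigma$, the mean of a trial is at least $\delta-o(1)$.

Suppose now that $\varphi$ is unsatisfiable. The scheme is $t$-hard with $t\ge n/m^5$, so $tR\ge n^{1+\kappa}/(2m^8)$. Since $\ell\le n^{1+\kappa}/m^9$, the bound (1) is $O(1/m)$.

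If the interpreter runs in polynomial time, a constant number of independent trials distinguishes the two cases. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence NP = RP.

For an arbitrary interpreter, consider the distributions of $(o,w,c_\sigma(w))$ and $(o,w,1-c_\sigma(w))$ in a trial. Both can be sampled in polynomial time. Their statistical distance is the maximum, over all interpreters, of the mean of a trial. It is therefore at least $\delta-o(1)$ if $\varphi$ is satisfiable, and $O(1/m)$ otherwise. Theorem 1 applies. □

Together with Proposition 2, this determines how many bits an efficient learner must keep.

**Corollary 10.** *Unless the polynomial-time hierarchy collapses, the infimum of the exponents $e$ such that the $n^\kappa$-easy concepts are weakly compressible to $n^e$ bits is exactly $1+\kappa$.*

Circuits of size $s$ have codes of $O(s\log s)$ bits. So the case $\kappa=1$ gives a statement that does not mention Kolmogorov complexity.

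**Corollary 11.** *For $0<\varepsilon<1$, formulas of size $n$ on $n$ variables are PAC-learnable with membership queries by circuits of size $n^{2-\varepsilon}$ if and only if $\mathrm{NP}=\mathrm{RP}$. The same holds with circuits of size $n$ as targets.*

## 5. Polylogarithmic complexity

For smaller bounds, $\varphi$ no longer fits in the description of the target. We move it into the words and keep only a *fingerprint* of it.

Give each word an additional segment as long as the code of $\varphi$. Under $D_\sigma$ this segment always holds $\varphi$, and $c_\sigma$ rejects the words in which it does not. Let $G=\mathbb F_{2^g}$ with $g\le n$, read binary strings as polynomials over $\mathbb F_2$, and choose $\zeta\in G$ uniformly.

The easy concept now treats a word whose new segment holds $\psi$ as follows. It rejects unless $\psi(\zeta)=\varphi(\zeta)$. Otherwise it constructs the scheme, the test, the decoder, and the formula of Lemma 6 using $\psi$ in place of $\varphi$, and evaluates that formula on the rest of the word. It also rejects if this procedure fails or exceeds its time bound. The usual simulation of machines by circuits prints a circuit for this concept.

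If $\psi=\varphi$, nothing has changed. A fixed word with $\psi\ne\varphi$ is accepted with probability at most $n/2^g$. Thus Lemma 7 applies with its error increased by $n/2^g$, and the code of $\varphi$ in the description is replaced by $2g+O(\log n)$ bits. The bound (1) is unaffected.

**Theorem 12.** *Assume rETH. If $f(n)/\log n\to\infty$, then the $f(n)$-easy concepts are not weakly learnable with $n/\log^4n$ bits.*

*Proof.* Suppose that they are, with advantage $\delta$ and at most $n^b$ queries, where $b\ge1$. Fix $0<\gamma<1/(b+2)$. Given $\varphi$ of large size $m$, put
$$n=2^{\lceil\gamma m\rceil},\qquad \rho=\lfloor n/m^4\rfloor,\qquad R=1.$$
Use Theorem 5 with a uniform nonzero $\alpha$, and a fingerprint with $g=m$. Words fit in $n$ bits.

If $\varphi$ is satisfiable, the easy concept is described by the satisfying input, $\alpha$, the fingerprint, the parameters, and the bits of Lemma 6. These take $O(m)$ bits, which is at most $f(n)$ for large $m$, because $\log n\ge\gamma m$. In Lemma 7 we have $Q\eta=O(n^{b+1}/2^m)=o(1)$. So the mean of a trial is at least $\delta-o(1)$.

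If $\varphi$ is unsatisfiable, then $t\ge n/m^3$ and $\ell\le n/(\gamma m)^4$, so (1) tends to zero.

Satisfiability is thus decided in randomized time $n^{O(1)}=2^{O(\gamma m)}$, where the hidden constant does not depend on $\gamma$. Since $\gamma$ can be arbitrarily small, this contradicts rETH. □

In this proof the description grows with the number of *gates* of $\varphi$. For an exact characterization it must depend essentially on the number of *inputs* only. We achieve this at the price of squaring the length of the words.

**Lemma 13.** *Let $\varphi,m,\rho$ be as in Theorem 5, and let $1\le g<m$. There is a scheme $(S',P',X',B',V',\beta')$ with $\dim P'+\dim X'=O(\rho^2m^6)$ such that:*

*i/ Each satisfying input of $\varphi$ yields a decoder of $B'$-rank at most 1.*

*ii/ There is a test of cost at most $5g$ and error $O(\rho m^4/2^g)$, specified by $4g$ random bits.*

*iii/ If $\varphi$ is unsatisfiable, the scheme is $(\rho+1)/2$-hard.*

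*All the constructions take time polynomial in $m$ and $\rho$.*

*Proof.* Start from the scheme of Theorem 5, with $S=\mathbb F_2^a$ and $P=\mathbb F_2^b$. Let $\pi$ be the linear map from $a\times b$ matrices onto $X$ defined by $\pi(sr^\top)=B(s,r)$. For each functional $\lambda$ on $X$ there is a matrix $M$ with $\lambda(\pi(Z))=\langle M,Z\rangle$, the entrywise inner product. The $B$-rank of $\lambda$ is the rank of $M$.

Put $S'=S^{2m}$, $P'=P^{2m}$, and $B'(s,r)=sr^\top$. The space $X'$ consists of all matrices made of $2m\times2m$ blocks of size $a\times b$. Write $\mathrm{diag}(Z)$ for the block-diagonal matrix with $2m$ copies of $Z$, and set
$$V'=\{\mathrm{diag}(Z):\pi(Z)\in V\},\qquad\beta'(\mathrm{diag}(Z))=\beta(\pi(Z)).$$

If $\lambda$ has $B$-rank at most $2m$, write its matrix as $\sum_{j=1}^{2m}p_jq_j^\top$. Let $p$ and $q$ be the concatenations of the $p_j$ and of the $q_j$. The *lift* of $\lambda$ is the functional $\lambda'(Z')=p^\top Z'q$. It has $B'$-rank at most 1, and $\lambda'(\mathrm{diag}(Z))=\lambda(\pi(Z))$. Lifting the decoder of Theorem 5 proves i/.

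For ii/, choose $\zeta_1,\zeta_2,\zeta_3\in G$ uniformly, and choose $\alpha$ uniformly among the first $2^g$ nonzero elements of $F$. The test has two parts.

The first part forms $W=Z'+\mathrm{diag}(Z'_{11})$, where $Z'_{11}$ is the first block of $Z'$, and outputs $\sum_{i,j}W_{ij}\zeta_1^i\zeta_2^j\in G$. The sum is over individual entries, numbered from zero. Suppose that $Z'=sr^\top$, and let $s_1$ be the first block of $s$. The output then vanishes whenever $s(\zeta_1)=s_1(\zeta_1)=0$, so this part has cost at most $3g$. If $W\neq0$, the output is a nonzero polynomial in $\zeta_1,\zeta_2$ of degree at most $2m(a+b)=O(\rho m^4)$, and vanishes with probability $O(\rho m^4/2^g)$.

For the second part, read the $m$ bits of $T_\alpha(x)$ as a polynomial and evaluate it at $\zeta_3$. This defines $g$ functionals on $X$, each of $B$-rank at most $2m$. The test outputs their lifts, at cost at most $2g$. If $W=0$ but $Z'\notin V'$, then $Z'=\mathrm{diag}(Z)$ with $\pi(Z)\notin V$, and these outputs all vanish with probability $O(\rho m^2/2^g)$. Both parts always vanish on $V'$.

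For iii/, let $\langle M',\cdot\rangle$ be a decoder of the new scheme. Its $B'$-rank is the rank of $M'$. Let $M$ be the sum of the diagonal blocks of $M'$. Then $\langle M,Z\rangle=\beta(\pi(Z))$ whenever $\pi(Z)\in V$. In particular $\langle M,\cdot\rangle$ vanishes on the kernel of $\pi$, so $M$ is the matrix of a decoder of the old scheme. Hence
$$(\rho+1)m\le\operatorname{rank}M\le2m\operatorname{rank}M'. \qquad\square$$

**Theorem 14.** *Let $0<\gamma<1/2$. Let $f$ be a nondecreasing integer function, computable in time polynomial in $n$, with $f(n)/\log n\to\infty$ and $f(n)=O(n^\gamma)$. These statements are equivalent:*

*i/ For every integer $C\ge 1$, $\mathrm{SAT}[Cf]\in\mathrm{BPP}$.*

*ii/ For every integer $C\ge 1$, the $Cf(n)$-easy concepts are PAC-learnable in polynomial time from examples alone, by a learner that outputs a description of at most $Cf(n)$ bits.*

*iii/ For every integer $C\ge 1$, the $Cf(n)$-easy concepts are weakly learnable, using membership queries, with $O(n^\gamma)$ bits.*

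*The equivalence persists if the learners and the satisfiability algorithms are given the same arbitrary oracle.*

*Proof.* For i/ ⟹ ii/, draw a sample large enough for Occam's razor. Build a circuit of polynomial size, at least $n$, whose $Cf(n)+1$ inputs encode a description of at most $Cf(n)$ bits. The circuit accepts if that description yields, within the time bound, an expression consistent with the sample. Since $f$ is nondecreasing, this circuit and its restrictions are instances of $\mathrm{SAT}[(C+1)f]$. Prefix search finds a consistent description.

The implication ii/ ⟹ iii/ is immediate.

For iii/ ⟹ i/, fix $C$ and take a learner for the $(C+1)f(n)$-easy concepts, with advantage $\delta$ and at most $n^b$ queries. Fix an integer $e>4/(1/2-\gamma)$. Given $\varphi$ of large size $m$ with at most $Cf(m)$ inputs, put
$$n=m^e,\qquad\rho=\lfloor\sqrt n/m^4\rfloor,\qquad R=1,\qquad g=\lceil(b+2)\log n\rceil.$$
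Use the scheme of Lemma 13 together with a fingerprint. Words fit in $n$ bits.

If $\varphi$ is satisfiable, the easy concept is described by a satisfying input and $O(\log n)$ further bits. These hold the fingerprint, the random bits of the test, the parameters, and the at most $5g+2$ bits of Lemma 6. The total is at most
$$Cf(m)+O(\log n)\le(C+1)f(n).$$
In Lemma 7 we have $Q\eta=O(n^{b+1}/2^g)=o(1)$. So the mean of a trial is at least $\delta-o(1)$.

If $\varphi$ is unsatisfiable, then $t\ge n^{1/2-4/e}/2$, which grows faster than $n^\gamma$. Hence (1) tends to zero.

Repeated trials therefore decide $\mathrm{SAT}[Cf]$. Both reductions only call the assumed algorithm as a subroutine, which proves the last assertion. □

The set $\mathrm{SAT}[C\lceil\log n\rceil^i]$ belongs to $\beta_i\mathrm P$. Conversely, every set in $\beta_i\mathrm P$ reduces to it for some $C$, by simulating the verifier with a circuit. For the complexity bounds considered in [5] we obtain:

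**Corollary 15.** *For $i\ge2$ and $0<\gamma<1/2$, the $O(\log^in)$-easy concepts are weakly learnable with $O(n^\gamma)$ bits if and only if $\beta_i\mathrm P\subseteq\mathrm{BPP}$. In that case they are PAC-learnable without queries, with descriptions of $O(\log^i n)$ bits.*

## 6. Appendix

This section proves Theorem 5.

**A matrix for $\varphi$.** Let $a_1,\dots,a_m$ be the values of the inputs and gates of $\varphi$, and put $a_0=1$. The accepting computations are the solutions over $\mathbb F_2$ of at most $m+1$ quadratic equations. Write each of them as a homogeneous linear equation in variables $\mu_{ij}=\mu_{ji}$, which stand for the products $a_ia_j$ with $0\le i,j\le m$.

Fix a basis $\xi_1,\dots,\xi_m$ of $F$ over $\mathbb F_2$, and add the equations
$$Y\mu_{0i}+\sum_{j=1}^m\xi_j\mu_{ij}=0\qquad(0\le i\le m).\tag{2}$$
Let $A(Y)$ be the coefficient matrix of the whole system. It has $O(m)$ rows and $O(m^2)$ columns, and its entries have degree at most 1 in $Y$. We call equation (2) for $i=0$ *row 0*. This row has the form $Y\mathbf e+\mathbf b$, where $\mathbf e$ is the unit vector of column $00$ and $\mathbf b$ is constant.

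Let $\tau$ lie in an extension of $F$, and let $\mu$ be a vector over $\mathbb F_2$ with $\mu_{00}=1$. We claim:

(∗) *$A(\tau)\mu=0$ if and only if $\mu_{ij}=a_ia_j$ and $\tau=\sum_j\xi_ja_j$ for some accepting computation.*

The "if" direction is a substitution. Conversely, put $a_j=\mu_{0j}$. Row 0 gives $\tau=\sum_j\xi_ja_j$. The other equations (2) become $\sum_j\xi_j(a_ia_j+\mu_{ij})=0$, so $\mu_{ij}=a_ia_j$. The remaining rows say that the computation is accepting.

**The scheme.** Fix a nonzero $\omega\in F$ of multiplicative order greater than $2\rho$. At most $3\rho^2$ nonzero elements fail this condition, so $\omega$ exists and can be found by search.

Let $\langle a,b\rangle$ be the space of Laurent polynomials over $F$ whose exponents lie in the *window* $[a,b]$, and put $N=5\rho$. The space $X$ consists of the tuples $x=(z,z',p,q,v)$ in which:

- $z$, $z'$, and $p$ are indexed by the columns of $A$, with entries in $\langle0,N\rangle$, $\langle-N,-1\rangle$, and $\langle-N,N\rangle$, respectively;
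- $q$ is indexed by the rows, and $v$ by the rows other than row 0, with entries in $\langle-N,N\rangle$.

The space $P$ is defined in the same way, with the upper end of each window lowered by $\rho$. Put $S=\langle0,\rho\rangle$, and let $B(s,r)$ multiply every entry of $r$ by $s$. The dimensions are as stated, and the values of $B$ span $X$.

Write $\wp(p)=p^2+p$, entry by entry. This map is linear over $\mathbb F_2$. The subspace $V$ is defined by
$$z+z'=A(Y)^\top q+\wp(p),\tag{3}$$
$$Yq_j(Y)=v_j(\omega Y)+v_j(Y)\qquad(j\ne0).\tag{4}$$
Let $\theta_x$ be the coefficient of $Y^{-1}$ in $q_0$, and put $\beta(x)=\mathrm{Tr}(\theta_x)$.

**Proof of i/.** Take $\tau$ and $\mu$ from (∗), and define $\lambda(x)=\mathrm{Tr}(\mu\cdot z(\tau))$. If $s(\tau)=0$, then $\lambda(B(s,r))=0$ for all $r$. So $\lambda$ has $B$-rank at most $m$.

Let $x\in V$. The right side of (4) has no constant term, so $q_j$ has no term in $Y^{-1}$ for $j\ne0$. Denote by a superscript $+$ the part of a Laurent polynomial with nonnegative exponents. Taking this part of (3) gives
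$$z=A(Y)^\top q^++\wp(p^+)+\theta_x\mathbf e.$$
Now $A(\tau)\mu=0$, the entries of $\mu$ lie in $\mathbb F_2$, and $\mathrm{Tr}(y^2+y)=0$ for all $y\in F$. Hence $\lambda(x)=\mathrm{Tr}(\theta_x)=\beta(x)$.

**Proof of ii/.** Let $E_0,E_1,\dots$ be the differences between the two sides of the $O(m^2)$ scalar equations in (3) and (4). Each lies in $\langle-2N,2N\rangle$ and depends linearly on $x$. Put
$$E(Y)=\sum_jY^{(4N+1)j}E_j(Y),\qquad T_\alpha(x)=E(\alpha).$$
The summands have disjoint supports, so $E=0$ exactly when $x\in V$. Otherwise $E$ has $O(\rho m^2)$ nonzero roots.

The value $T_\alpha(x)$ depends only on the values of the entries of $x$ at $\alpha$ and $\omega\alpha$. Thus $T_\alpha(B(s,r))=0$ whenever $s(\alpha)=s(\omega\alpha)=0$, and the $B$-rank is at most $2m$.

**Proof of iii/.** Assume that $\varphi$ is unsatisfiable, and fix $\theta\in F$ of trace 1. We need two facts.

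*Fact A. For each nonzero $K\in F[Y]$ there are vectors of polynomials $q^+,p^+$, with entries of degree less than $\deg K$, such that*
$$A(Y)^\top q^++\wp(p^+)+\theta\mathbf e\equiv0\pmod K.$$

The degree bound is obtained by reducing modulo $K$. By the Chinese remainder theorem, it suffices to treat powers of an irreducible polynomial.

First let $K$ be irreducible, and let $\tau$ be the class of $Y$ in the finite field $F'=F[Y]/(K)$. The vectors $A(\tau)^\top q+\wp(p)$, with $q$ and $p$ over $F'$, form an $\mathbb F_2$-subspace $W$. Every linear functional on the ambient space has the form $y\mapsto\mathrm{Tr}(\mu\cdot y)$, with $\mu$ over $F'$ and the trace taken from $F'$.

Suppose that such a functional vanishes on $W$. Varying $q$ gives $A(\tau)\mu=0$. Varying one entry of $p$ gives
$$0=\mathrm{Tr}\big(\mu_{ij}(y^2+y)\big)=\mathrm{Tr}\big((\mu_{ij}+\mu_{ij}^2)y^2\big)\qquad\text{for all }y\in F',$$
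so $\mu_{ij}\in\mathbb F_2$. Since $\varphi$ is unsatisfiable, (∗) forces $\mu_{00}=0$. Thus every functional that vanishes on $W$ also vanishes on $\theta\mathbf e$, and hence $\theta\mathbf e\in W$.

To pass to powers, let $y$ be the left side of the congruence. Replacing $p^+$ by $p^++y$ changes it to $y+\wp(y)=y^2$. A solution modulo $K^j$ therefore gives one modulo $K^{2j}$. This proves Fact A.

*Fact B. Let $K$ be a nonzero polynomial of degree at most $d$. Any Laurent polynomial can be made divisible by $K$ in $F[Y,Y^{-1}]$ by adding terms at any prescribed $d$ consecutive exponents.*

Indeed, $1,Y,\dots,Y^{d-1}$ span the quotient ring over $F$, and $Y$ is a unit in it.

Now fix a nonzero $s\in S$. We shall construct $x\in V$ with $\beta(x)=1$ such that every entry of $x$ is divisible by $s$ and has its exponents at distance at least $\rho$ from both ends of its window. Then $r=x/s$ lies in $P$, and every decoder satisfies $\lambda(B(s,r))=1$. Since $s$ is arbitrary, every decoder has $B$-rank $\dim S=(\rho+1)m$, as required.

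*The vector $z$.* Apply Fact A with $K=Y^\rho s$, and put
$$z=A(Y)^\top q^++\wp(p^+)+\theta\mathbf e.$$
The entries of $q^+$ and $p^+$ have degree less than $2\rho$. Those of $z$ are divisible by $s$ and lie in $\langle\rho,4\rho\rangle$.

*The vectors $v$ and $q$.* Let $j\ne0$. Since $\omega^i\ne1$ for $1\le i\le2\rho$, there is $v_j^+\in\langle1,2\rho\rangle$ with
$$v_j^+(\omega Y)+v_j^+(Y)=Yq_j^+(Y).$$
By Fact B, we can add to $v_j^+$ an element of $\langle-3\rho,-\rho-1\rangle$ so that the result $v_j$ is divisible by $s(Y)s(Y/\omega)$. Then $s$ divides both $v_j(Y)$ and $v_j(\omega Y)$. Define $q_j$ by (4). It is divisible by $s$, and it differs from $q_j^+$ by an element of $\langle-3\rho-1,-\rho-2\rangle$.

For row 0, add to $q_0^++\theta Y^{-1}$ an element of $\langle-3\rho-1,-\rho-2\rangle$ so that the result $q_0$ is divisible by $s$. With $\mathbf y=\theta Y^{-1}\mathbf b$, we now have
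$$A(Y)^\top q=A(Y)^\top q^++\theta\mathbf e+\mathbf y+\mathbf y_1,$$
where the entries of $\mathbf y_1$ lie in $\langle-3\rho-1,-\rho-1\rangle$.

*The vector $p$.* Choose $\nu$ with $\rho<2^\nu\le2\rho$, and consider
$$p^++\mathbf y+\mathbf y^2+\mathbf y^4+\dots+\mathbf y^{2^{\nu-1}},$$
with powers taken entry by entry. Add to each entry an element of $\langle-2\rho,-\rho-1\rangle$ so that the resulting vector $p$ is divisible by $s$. The sum of powers telescopes under $\wp$ to $\mathbf y+\mathbf y^{2^\nu}$. Hence
$$\wp(p)=\wp(p^+)+\mathbf y+\mathbf y_2,$$
where the entries of $\mathbf y_2$ lie in $\langle-4\rho,-\rho-1\rangle$.

*The vector $z'$.* Define $z'=z+A(Y)^\top q+\wp(p)$, so that (3) holds. It is divisible by $s$, because $z$, $q$, and $p$ are. The two copies of $\mathbf y$ cancel, so $z'=\mathbf y_1+\mathbf y_2$, whose entries lie in $\langle-4\rho,-\rho-1\rangle$.

The entries of $p$, $q$, and $v$ lie in $\langle-4\rho,4\rho\rangle$. So $x=(z,z',p,q,v)$ belongs to $V$, has the required margins, and is divisible by $s$. Finally, $\beta(x)=\mathrm{Tr}(\theta)=1$. □
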